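\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cT}{\mathcal T}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\cum}{cum}

\title{More Hidden than Observed:\\ Learning Confounded Vector Autoregressions in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Geiger, Zhang, Gong, Janzing and Sch\"olkopf showed that non-Gaussian noise makes the causal effects in a vector autoregression identifiable despite hidden confounders, provided that the hidden series do not outnumber the observed ones. We characterize identifiability for any number of hidden series, and we give an algorithm that learns the effects from one trajectory. For systems with edges of constant strength and bounded total influence, it runs in polynomial time as soon as different confounders act on different sets of observed series. The confounders may interact and receive feedback, and the weights need not be generic. Under a further combinatorial condition we recover a whole network of $n$ series from $O(n^{1/c})$ of them, for any constant $c$. The exponent of our running time is optimal up to a doubly logarithmic factor. Our main tool is a worst-case inequality: a triangular matrix with bounded columns and a diagonal bounded away from zero can be exponentially ill-conditioned, but its Khatri--Rao square cannot.
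\end{abstract}

\section{Introduction}

We consider the problem of learning causal effects from a time series most of whose coordinates are never recorded. There are $n$ series, which follow the vector autoregression (VAR)
\begin{equation}\label{eq:var}
\begin{bmatrix}x_t\\ z_t\end{bmatrix}
=A\begin{bmatrix}x_{t-1}\\ z_{t-1}\end{bmatrix}+\xi_t,
\qquad
A=\begin{bmatrix}B&F\\ *&*\end{bmatrix}.
\end{equation}
The noise vector $\xi_t$ has independent coordinates, which we call shocks. We see one trajectory $x_1,\dots,x_T\in\R^m$, and the $z_t$ are hidden. Our first goal is to learn $B$, the matrix of direct effects among the observed series. When nothing is hidden, it suffices to regress $x_t$ on $x_{t-1}$. With even one hidden series, this regression can report a strong effect where there is none.

\emph{How much hidden confounding can be tolerated?} Geiger et al.~\cite{GZG15} proved that $B$ is identifiable if all shocks are non-Gaussian, certain matrices have full rank, and there are at most as many hidden series as observed ones. They estimate $B$ by variational EM, without a finite-sample guarantee. Their work leaves open whether anything can be identified beyond this limit, and whether it can be done efficiently. The limit is a serious one. A neural recording covers a small fraction of a circuit, and a panel of economic indicators covers a small fraction of an economy.

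We answer both questions.
\begin{enumerate}
\item[(1)] For any number of hidden series, we describe exactly which matrices $B$ are consistent with the observed process (Theorem~\ref{thm:ident}). There is no rank condition, and only the shocks of the observed series have to be non-Gaussian. In particular, $B$ is identifiable if every hidden series has at least two observed children.

\item[(2)] We give an algorithm that learns $B$, along with the total effects at all lags (Theorem~\ref{thm:main}). Its non-degeneracy condition can be checked from the first effect of each shock on the observed series, together with the size of its total effect. This gives a polynomial-time guarantee under a condition on the graph that allows $\binom mr$ confounders for any constant $r$ (Corollary~\ref{cor:graph}).

\item[(3)] When the hidden shocks are non-Gaussian as well, we give conditions under which all of $A$ is recovered, including edges between two hidden series (Theorem~\ref{thm:network}).

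\item[(4)] The exponent of our running time is $O(\log(2/\gamma))$, where $\gamma$ measures non-degeneracy. We show that every estimator needs exponent $\Omega(\log(1/\gamma)/\log\log(1/\gamma))$ (Theorem~\ref{thm:lower}).
\end{enumerate}

Our algorithm recovers the impulse response of each shock by decomposing a cumulant tensor. Such methods need the tensor powers of the components to be robustly linearly independent, which is usually assumed outright or obtained by a random perturbation. Here the components are time shifts of impulse responses, and they depend on the whole hidden network. Causality makes them triangular, because a shock has no effect before it occurs. We show that this structure is enough, at the price of doubling the order of the tensor.

\section{Formal Setup and Assumptions}

We write $C=[I_m\ \ 0]$ for the matrix that selects the observed series. Norms of vectors, sequences and tensors are Euclidean. For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the operator, Frobenius and nuclear norms. Series $i$ is a \emph{child} of series $j$ if $A_{ij}\ne0$.

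\begin{definition}[Hidden VAR]
A hidden VAR is the stationary solution of \eqref{eq:var}, where $A$ has spectral radius less than $1$. The variables $\xi_{t,j}$ are independent, with mean zero, finite variance and a law that depends only on $j$. They are non-Gaussian for $j\le m$. The hidden shocks may be Gaussian or zero, and we regard zero as Gaussian.
\end{definition}

\begin{definition}[Responses and Onsets]
Suppose the sequence $(CA^le_j)_{l\ge0}$ is not identically zero. Let $c_j$ be its norm, and let $d_j$ be the first lag at which it is nonzero. The \emph{response} of shock $j$ is the unit sequence
\[
h_j(l)=CA^{d_j+l}e_j/c_j\quad(l\ge0),\qquad h_j(l)=0\quad(l<0),
\]
and its \emph{onset} is $h_j(0)$. Such a shock is \emph{active} if it is non-Gaussian.
\end{definition}

Every observed shock $i\le m$ is active. Its onset is $e_i/c_i$, and
\begin{equation}\label{eq:read}
CA^le_i=h_i(l)/h_i(0)_i .
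\end{equation}
This vector is the effect on $x_{t+l}$ of a unit intervention on $x_{t,i}$. For $l=1$ it is the $i$-th column of $B$.

\subsection{Assumptions for Learnability}

An active hidden shock whose onset is a multiple of $e_i$ looks like the shock of series $i$. We call it a \emph{mimic}. Mimics turn out to be the only obstruction to identifying $B$. For efficient learning, we must also be able to tell the active shocks apart.

\subsubsection{Staggering}

\begin{definition}[Staggering]\label{def:stagger}
Let $0<\gamma\le1$. A finite family of vectors is \emph{$\gamma$-staggered} if it can be ordered so that each vector has distance at least $\gamma$ from the span of its predecessors. A hidden VAR is \emph{$(\gamma,r)$-staggered} if the \emph{signatures}
\[
s_j=h_j(0)\otimes h_j^{\otimes(r-1)}
\]
of its active shocks are $\gamma$-staggered.
\end{definition}

The condition implies that $\|h_j(0)\|\ge\gamma$. Any $n$ pairwise non-parallel vectors have linearly independent $(n-1)$-th tensor powers, so the condition holds for some $\gamma$ and $r$ whenever no two active responses agree up to sign. The next claim gives a quantitative criterion that involves only the onsets.

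\begin{claim}\label{clm:supports}
Suppose the onsets of the active shocks have distinct supports of size at most $r$, and their nonzero entries have magnitude at least $\alpha$. Then the system is $(\alpha^r,r)$-staggered.
\end{claim}
\begin{proof}
Order the shocks by increasing size of support. Given $j$, list the support of $h_j(0)$ as $i_1,\dots,i_r$, with repetitions if needed. One fixed coordinate of every signature $s_{j'}$ equals $\prod_k h_{j'}(0)_{i_k}$. It has magnitude at least $\alpha^r$ when $j'=j$. It vanishes when $j'$ precedes $j$, since then the support of $h_{j'}(0)$ cannot contain that of $h_j(0)$.
\end{proof}

\begin{definition}[Well-Behaved Hidden VAR]\label{def:well}
Let $\kappa\ge2$. A hidden VAR is well-behaved with parameters $(\kappa,\gamma,r,D)$ if it satisfies the following conditions.
\begin{itemize}
\item \textbf{Stability:} $\|A^l\|\le\kappa e^{-l/\kappa}$ for all $l\ge0$.
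\item \textbf{Scale:} $\mathbb E|\xi_{t,j}|^{2D}\le\kappa$ for all $j$, and $c_j\ge1/\kappa$ for all active $j$.
\item \textbf{Non-Gaussianity:} for every $i\le m$, there is an even $d\in[4r+2,D]$ such that the $d$-th cumulant satisfies $|\cum_d(\xi_{t,i})|\ge1/\kappa$.
\item \textbf{No Mimics:} the onset of every active hidden shock has two entries of magnitude at least $1/\kappa$.
\item \textbf{Staggering:} the system is $(\gamma,r)$-staggered.
\end{itemize}
\end{definition}

For uniform, Laplace, or centered exponential or Poisson noise, all even cumulants are nonzero, so we can take $D=4r+2$. Throughout, $r$ and $D$ are constants, and implicit constants may depend on them. The algorithm is given the four parameters and an upper bound on $n$.

\subsection{Our Results}

\begin{theorem}[Learning a Hidden VAR]\label{thm:main}
Let $0<\eps,\delta<1$ and $Q=3n\kappa/(\gamma\eps\delta)$. Given one trajectory of length
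\[
T=(n\kappa\ln Q)^{O(\log(2/\gamma))}\cdot\poly(1/\eps,1/\delta)
\]
from a well-behaved hidden VAR, Algorithm~\ref{alg:main} runs in time $\poly(T)$. With probability at least $1-\delta$, it outputs matrices $\hat H_0,\hat H_1,\dots$, finitely many of them nonzero, such that
\[
\sum_{l\ge0}\|\hat H_l-CA^lC^\top\|_F^2\le\eps^2 .
\]
In particular, $\|\hat H_1-B\|_F\le\eps$.
\end{theorem}

The names and units of the hidden series cannot be learned. Apart from these, we can recover the whole network. Let $\mathcal O$ be the observability operator $v\mapsto(CA^lv)_{l\ge0}$.

\begin{theorem}[Learning the Hidden Network]\label{thm:network}
In the setting of Theorem~\ref{thm:main}, suppose that all $n$ shocks satisfy the non-Gaussianity condition and that every hidden series has an observed child. Suppose also that every series has at most $\Delta$ hidden children, and that $\|\mathcal Ov\|\ge\|v\|/\kappa$ whenever $v$ has at most $2\Delta$ nonzero hidden coordinates. Then, with probability at least $1-\delta$, we can compute $\hat A$ with
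\[
\|\hat A-SAS^{-1}\|_F\le\eps ,
\]
where $S$ fixes the observed coordinates and permutes and rescales the hidden ones. The running time is $n^{\Delta}\poly(T)$. If $\Delta=n-m$, so that no sparsity is assumed, it is $\poly(T)$.
\end{theorem}

\begin{corollary}[A Condition on the Graph]\label{cor:graph}
Fix constants $\alpha>0$ and $0<\rho<1$. Suppose that $\sum_i|A_{ij}|\le\rho$ for all $j$, that the nonzero entries of $F$ have magnitude at least $\alpha$, and that the noise satisfies the moment and non-Gaussianity conditions with $\kappa=\poly(n)$. Let $S_j$ be the set of observed children of the hidden series $j$.
\begin{enumerate}
\item[(a)] If the sets $S_j$ are distinct and $2\le|S_j|\le r$, then $B$ can be learned to error $\eps$ with $\poly(n,1/\eps,1/\delta)$ samples and time.
\item[(b)] Suppose in addition that all shocks satisfy the non-Gaussianity condition, that every series has at most $\Delta=O(1)$ hidden children, and that no $S_j$ is covered by fewer than $2\Delta$ of the others. Then the same holds for $A$, up to permuting and rescaling the hidden series.
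\end{enumerate}
\end{corollary}

Part (b) allows $n$ to be any fixed power of $m$. Following Kautz and Singleton~\cite{KS64}, index the observed series by $[r]\times\mathbb F$, where $\mathbb F$ is a finite field. Let the $S_j$ be the graphs of the polynomials of degree less than $c$ on $r$ fixed points. There are $(m/r)^c$ such sets. Any two share fewer than $c$ elements, so $r=2\Delta c$ suffices.

\paragraph{Necessity of the Assumptions.} The next theorem uses none of the conditions in Definition~\ref{def:well}.

\begin{theorem}[Exact Identifiability]\label{thm:ident}
Given a hidden VAR and $i\le m$, let
\[
\mathcal B_i=\{h_j(1)/h_j(0)_i:\ j\text{ is active and }h_j(0)\text{ is a multiple of }e_i\}.
\]
There is a hidden VAR, of any size, with the same observed law and with direct effects $B'$ if and only if $B'e_i\in\mathcal B_i$ for every $i$. In particular, $B$ is identifiable when there are no mimics.
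\end{theorem}

\begin{theorem}[Lower Bound]\label{thm:lower}
For every sufficiently large $N$, there are two well-behaved hidden VARs with $r=2$, $D=10$, $\gamma=N^{-4}$ and $n,\kappa\le N^{O(1)}$, one with $B_{21}=0$ and one with $B_{21}=1$, such that distinguishing them with probability $2/3$ requires $T\ge N^{\Omega(\log N/\log\log N)}$.
\end{theorem}

On these instances, Theorem~\ref{thm:main} gives $T=N^{O(\log N)}$. The constructions behind the last two theorems use some hidden series that have no noise of their own.

\section{Technical Overview}

The observed process is a sum of time shifts of the responses $h_j$, with independent coefficients. Its cumulants are therefore weighted sums of tensor powers of these shifts. In a finite window, the shocks that arrived before the window leave only their tails, about which we know nothing. We suppress these terms by pinning one argument of the cumulant to the center of the window. A shift then has appreciable weight only if nearly all of it lies inside the window.

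The main difficulty is conditioning. Order the shifts from the latest onset to the earliest. At the moment when one shift begins, all those that begin later are still zero. Hence the $r$-th tensor powers of the shifts are staggered whenever the signatures are. This gives linear independence, but not a useful singular value bound. For example, the vectors $(e_i+2e_{i-1})/\sqrt5$ for $1\le i\le N$, with $e_0=0$, are $(1/\sqrt5)$-staggered, and their least singular value is $2^{-\Omega(N)}$.

Squaring removes this problem. Suppose that $\sum_ia_iu_iu_i^\top$ is nearly zero, where the $u_i$ are staggered. Every subset of the $u_i$ spans a large volume, so the $k$ terms with the largest coefficients cannot cancel among themselves. The remaining terms must cancel them, which is only possible if the sorted coefficients decay slowly. If they decay slowly for every $k$, the coefficients are still polynomially large when no terms remain to do the cancelling. Lemma~\ref{lem:square} turns this into a singular value bound of order $N^{-O(\log(2/\gamma))}$.

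The weights in our tensor occur at all scales, since responses decay and hidden shocks can be nearly Gaussian. We therefore use a variant of Jennrich's algorithm that needs no gap in the spectrum. It finds every heavy component and reports nothing spurious. The onsets then tell us which responses belong to observed series, and \eqref{eq:read} gives the effects.

\section{Related Work}

The closest work is \cite{GZG15}, discussed above. Our proof of identifiability uses their idea of filtering the process to finite memory and then applying a theorem of Kagan, Linnik and Rao~\cite{KLR73}. Their theorem can allow confounders with a single observed child because it also restricts the competing models, whereas Theorem~\ref{thm:ident} does not. Other guarantees for hidden VARs assume few hidden series and sparse direct effects~\cite{JS12}, or an acyclic hidden network with weak noise~\cite{SEKZ18}. Methods based on conditional independence tests allow many confounders, but they assume faithfulness and return an equivalence class of graphs~\cite{MS18,GR20}.

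For static data, the use of overcomplete independent component analysis (ICA) to handle confounding goes back to Hoyer et al.~\cite{HSKP08}. Finite ambiguities like that of Theorem~\ref{thm:ident} occur there as well~\cite{SGKZ20}. See \cite{TKS25,CH26} for recent methods based on cumulants. In signal processing, cumulants and tensor decompositions are standard tools for blind identification of convolutive mixtures~\cite{GIM89}, including those with more sources than sensors~\cite{YP08}. We are not aware of polynomial sample bounds for our problem in either line of work.

Polynomial guarantees for overcomplete ICA are stated in terms of the least singular value of a Khatri--Rao power~\cite{GVX14}, which can be bounded for randomly perturbed components~\cite{BCMV14,ABG14}. Lemma~\ref{lem:square} gives a deterministic bound. Anderson et al.~\cite{ABG14} also prove lower bounds for ICA with Poisson sources and Gaussian noise, and we use the same ingredients. Recovering impulse responses with Jennrich's algorithm~\cite{Har70} and passing them to a Ho--Kalman step~\cite{HK66} was done by Bakshi, Liu, Moitra and Yau~\cite{BLMY23} for mixtures of linear systems with observed inputs, assuming that the responses are robustly linearly independent.

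\section{Cumulant Statistics of Hidden VARs}

Until Section~\ref{sec:ident}, we assume that the system is well-behaved. For a sufficiently large constant $K$, set
\[
p=\ln(10/\gamma^2),\qquad P=Q^K(n\kappa\ln Q)^{Kp},\qquad L=\lceil100\kappa\ln P\rceil .
\]
Since $p\le2\ln Q$, we have $\ln P\le6K\ln^2Q$. Hence $nL\le601K(n\kappa\ln Q)^2\le(n\kappa\ln Q)^K$, and so
\begin{equation}\label{eq:P}
(nL)^p\le P/Q^K .
\end{equation}
By the choice of $K$, we may also assume that $P$ exceeds any given polynomial in $Q$. The stability and scale conditions give, for active $j$,
\begin{equation}\label{eq:decay}
1/\kappa\le c_j\le\kappa^2,\qquad \|h_j(l)\|\le\kappa^2e^{-l/\kappa},\qquad \sum_{l\ge L}\|h_j(l)\|\le P^{-99}.
\end{equation}

\begin{fact}[Cumulants of the Observations]\label{fact:cum}
Let $3\le d\le D$ and $\beta_{j,d}=c_j^d\cum_d(\xi_{t,j})$. Then
\[
\cum(x_{t_1},\dots,x_{t_d})=\sum_{j\text{ active}}\beta_{j,d}\sum_{l\in\Z}h_j(t_1+l)\otimes\dots\otimes h_j(t_d+l).
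\]
\end{fact}
\begin{proof}
The series $x_t=\sum_j\sum_{l\ge0}CA^le_j\,\xi_{t-l,j}$ converges in $L^{2D}$. Cumulants are multilinear and additive over independent summands. Those of order at least three vanish for Gaussians.
\end{proof}

Let $X=(x_t)_{|t|<L}\in\R^M$, where $M=m(2L-1)$. For $i\le m$ and even $d\in[4r+2,D]$, take the tensor $\cum(x_{0,i},X,\dots,X)$ with $d-1$ copies of $X$, and contract $(d-4r-2)/2$ pairs of its modes against the identity. Call the result $\cT_{i,d}$. It has order $4r+1$.

For active $j$ and $l\ge0$, let $\bar v_{j,l}\in\ell^2(\Z;\R^m)$ be the shift $t\mapsto h_j(t+l)$, and let $\tilde v_{j,l}\in\R^M$ be its restriction to $|t|<L$. For $l<L$, put $v_{j,l}=\tilde v_{j,l}/\|\tilde v_{j,l}\|$. We view vectors in $\R^M$ as sequences by padding them with zeros. By \eqref{eq:decay},
\begin{equation}\label{eq:close}
\|\tilde v_{j,l}\|\ge1-P^{-99}\quad\text{and}\quad\|v_{j,l}-\bar v_{j,l}\|\le2P^{-99}\qquad(0\le l<L).
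\end{equation}

\begin{lemma}[Pinned Cumulants]\label{lem:pinned}
Let $\lambda_{j,l}=\beta_{j,d}\,h_j(l)_i\,\|\tilde v_{j,l}\|^{d-1}$. Then $|\lambda_{j,l}|\le P$ and
\[
\Big\|\cT_{i,d}-\sum_{j\text{ active}}\ \sum_{0\le l<L}\lambda_{j,l}\,v_{j,l}^{\otimes(4r+1)}\Big\|\le P^{-90}.
\]
If an active shock $j$ satisfies the non-Gaussianity condition, then $|\lambda_{j,0}|\ge1/P$ for some pair $(i,d)$.
\end{lemma}
\begin{proof}
Apply Fact~\ref{fact:cum} with $t_1=0$. The terms with $l<0$ vanish, so
\[
\cT_{i,d}=\sum_{j\text{ active}}\sum_{l\ge0}\beta_{j,d}\,h_j(l)_i\,\|\tilde v_{j,l}\|^{d-4r-2}\,\tilde v_{j,l}^{\otimes(4r+1)} .
\]
The terms with $l<L$ are those in the statement. We have $|\beta_{j,d}|\le\poly(\kappa)\le P$ and $\|\tilde v_{j,l}\|\le1$. By \eqref{eq:decay}, the other terms have total norm at most $nP\cdot P^{-99}\le P^{-90}$.

For the last claim, choose $d$ from the non-Gaussianity condition and $i$ with $|h_j(0)_i|\ge\gamma/\sqrt m$. Then $|\lambda_{j,0}|\ge\kappa^{-D-1}\gamma/(2\sqrt m)\ge1/P$.
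\end{proof}

\subsection{Singular Value Bounds for Staggered Families}

\begin{lemma}[Squaring a Staggered Family]\label{lem:square}
Let $u_1,\dots,u_N$ be $\gamma$-staggered vectors of norm at most $1$ in a real Hilbert space, and let $p=\ln(10/\gamma^2)$. For every $a\in\R^N$,
\[
\Big\|\sum_ia_i\,u_i\otimes u_i\Big\|\ge\frac{\gamma^2}{2}\,N^{-p}\,\|a\| .
\]
\end{lemma}
\begin{proof}
Deleting vectors can only increase the distances in Definition~\ref{def:stagger}. By Gram--Schmidt, any $k$ of the vectors therefore have Gram determinant at least $\gamma^{2k}$. This is the only property we use, and it does not depend on the order. So we may assume that $|a_1|\ge\dots\ge|a_N|$ and $a_1\ne0$. Let
\[
G_i=|a_1a_2\cdots a_i|^{1/i},
\]
and choose $k\in[N]$ to maximize $k^pG_k$. In particular, $G_k\ge k^{-p}|a_1|>0$.

\emph{The first $k$ terms.} The symmetric operator $\sum_{i\le k}a_iu_iu_i^\top$ has $k$ nonzero eigenvalues. Their product is $a_1\cdots a_k$ times the Gram determinant of $u_1,\dots,u_k$. The AM--GM inequality gives
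\[
\Big\|\sum_{i\le k}a_iu_iu_i^\top\Big\|_*\ge k\gamma^2G_k .
\]

\emph{The remaining terms.} For $i>k$, the choice of $k$ gives two bounds:
\[
|a_i|\le G_i\le(k/i)^pG_k,
\qquad
|a_i|\le|a_{k+1}|=\frac{G_{k+1}^{k+1}}{G_k^k}\le\Big(\frac k{k+1}\Big)^{p(k+1)}G_k\le e^{-p}G_k .
\]
Since $p>2$, it follows that
\[
\sum_{i>k}|a_i|\le G_k\int_k^\infty\min\{e^{-p},(k/x)^p\}\,dx
=\Big(e-1+\frac e{p-1}\Big)ke^{-p}G_k\le5ke^{-p}G_k=\frac{k\gamma^2G_k}2 .
\]

By the triangle inequality,
\[
\Big\|\sum_{i\le N}a_iu_iu_i^\top\Big\|_*\ge\frac{k\gamma^2G_k}2\ge\frac{\gamma^2}2N^{1-p}|a_1| .
\]
This operator has rank at most $N$, so its Frobenius norm is at least $N^{-1/2}$ times its nuclear norm. Finally, $|a_1|\ge N^{-1/2}\|a\|$.
\end{proof}

\begin{corollary}\label{cor:cond}
The matrix with columns $v_{j,l}^{\otimes2r}$, for active $j$ and $0\le l<L$, has least singular value at least $1/P$.
\end{corollary}
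\begin{proof}
Order the unit vectors $\bar v_{j,l}^{\otimes r}$ by increasing $l$, and break ties using the order of the signatures. Let $\Phi_l$ be the linear map that evaluates the first factor at time $-l$ and delays each of the other factors by $l$ steps. It has norm $1$, and
\[
\Phi_l(\bar v_{j,l}^{\otimes r})=s_j,\qquad \Phi_l(\bar v_{j,l'}^{\otimes r})=0\quad\text{for }l'<l,
\]
because $h_j(l'-l)=0$. So the distance from $\bar v_{j,l}^{\otimes r}$ to the span of its predecessors is at least the distance from $s_j$ to the span of its predecessors, which is at least $\gamma$.

By Lemma~\ref{lem:square} and \eqref{eq:P}, the family $\bar v_{j,l}^{\otimes2r}$ has least singular value at least $\frac{\gamma^2}2(nL)^{-p}\ge2/P$. By \eqref{eq:close}, replacing $\bar v_{j,l}$ with $v_{j,l}$ changes this value by at most $4r\sqrt{nL}\,P^{-99}\le1/P$.
\end{proof}

\section{Algorithm}

The algorithm first learns a list of responses and then decides which of them belong to observed series.

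\begin{algorithm}[Learning a Hidden VAR]\label{alg:main}\mbox{}
\begin{description}
\item[Input:] A trajectory $x_1,\dots,x_T$ and the parameters $n,\kappa,\gamma,r,D,\eps,\delta$.
\item[Operation:]\mbox{}
\begin{enumerate}
\item Run Algorithm~\ref{alg:responses} to get a list of sequences $\hat h$.
\item Give $\hat h$ the label $i$ if $i$ is the only coordinate with $|\hat h(0)_i|\ge\frac12\min\{\gamma,1/\kappa\}$. If there is no such unique coordinate, label $\hat h$ as hidden.
\item For the sequence $\hat h$ with label $i$, set the $i$-th column of $\hat H_l$ to $\hat h(l)/\hat h(0)_i$, for every $l\ge0$.
\end{enumerate}
\item[Output:] The matrices $\hat H_l$ and the sequences labeled as hidden.
\end{description}
\end{algorithm}

\begin{algorithm}[Learning the Responses]\label{alg:responses}\mbox{}
\begin{description}
\item[Input:] As in Algorithm~\ref{alg:main}.
\item[Operation:]\mbox{}
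\begin{enumerate}
\item Estimate the moments of $X$ of order at most $D$ by averaging over all windows of the trajectory. Substitute them into the formulas for the cumulants to get tensors $\hat\cT_{i,d}$.
\item Run Algorithm~\ref{alg:jennrich} on $\hat\cT_{i,d}$ for every $i\le m$ and every even $d\in[4r+2,D]$.
\item For each vector $\hat v$ returned, let $t_0$ be the first time with $\|\hat v(t_0)\|\ge\gamma/2$. Set $\hat h(l)=\hat v(t_0+l)$ for $l\ge0$.
\item Go through these sequences in any order. Keep $\hat h$ unless $\hat h$ or $-\hat h$ is within $\gamma/(2r)$ of a sequence already kept.
\end{enumerate}
\item[Output:] The sequences that were kept.
\end{description}
\end{algorithm}

\section{Analysis}

We analyze the two algorithms first. The proofs of the identifiability theorem and the lower bound follow, and they can be read independently.

\subsection{Recovering the Responses}

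\begin{theorem}[Recovering the Responses]\label{thm:responses}
For some $T=P^{O(1)}$, Algorithm~\ref{alg:responses} runs in time $P^{O(1)}$ and has the following guarantees with probability at least $1-\delta$. Every output is within $2/P$ of $\pm h_j$ for some active $j$, and different outputs correspond to different shocks. Every active shock that satisfies the non-Gaussianity condition corresponds to an output.
\end{theorem}

\begin{lemma}[Concentration of the Cumulants]\label{lem:conc}
For some $T=P^{O(1)}$, with probability at least $1-\delta/2$, we have $\|\hat\cT_{i,d}-\cT_{i,d}\|\le P^{-90}$ for all $i$ and $d$.
\end{lemma}
\begin{proof}
By Minkowski's inequality, every coordinate of $x_t$ has $L^{2D}$ norm at most $2n\kappa^3$. Fix a monomial of degree at most $D$ in $X$, and let $Y_t$ be its value on the window centered at $t$. By H\"older's inequality, $\|Y_t\|_{L^2}\le\poly(n,\kappa)$.

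For $t\ge2L$, define $Y_t'$ by setting to zero all shocks that occur before time $L$. Then $Y_t'$ is independent of $Y_0$. Each factor of $Y_t$ changes by at most $2n\kappa^3e^{-(t-2L)/\kappa}$ in $L^{2D}$. Applying H\"older's inequality again,
\[
|\mathrm{Cov}(Y_0,Y_t)|=|\mathrm{Cov}(Y_0,Y_t-Y_t')|\le\poly(n,\kappa)\,e^{-(t-2L)/\kappa}.
\]
So for $T\ge4L$, each empirical moment has variance at most $\poly(n,\kappa)L/T$. There are $P^{O(1)}$ moments. By Chebyshev's inequality and a union bound, they can all be estimated to within any fixed negative power of $P$. Each of the $P^{O(1)}$ entries of $\cT_{i,d}$ is a sum of $P^{O(1)}$ cumulants, and each cumulant is a fixed polynomial in moments of size $\poly(n,\kappa)$. The lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:responses}]
By Lemma~\ref{lem:pinned}, Corollary~\ref{cor:cond} and Lemma~\ref{lem:conc}, every $\hat\cT_{i,d}$ satisfies the hypotheses of Theorem~\ref{thm:jennrich} in the appendix. All calls to Algorithm~\ref{alg:jennrich} succeed, except with probability $mD/P\le\delta/2$.

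By \eqref{eq:close}, every returned $\hat v$ is then within $2/P$ of some $\pm\bar v_{j,l}$. The sequence $\bar v_{j,l}$ vanishes before time $-l$, and its value at time $-l$ has norm at least $\gamma$. Hence $t_0=-l$, and $\hat h$ is within $2/P$ of $\pm h_j$. If $j$ satisfies the non-Gaussianity condition, then $|\lambda_{j,0}|\ge1/P$ in one of the calls, so an estimate of $\pm h_j$ is produced.

It remains to check the last step. Two estimates of the same response are within $4/P$ of each other, up to sign. For $j\ne j'$, staggering gives $\|s_j\pm s_{j'}\|\ge\gamma$. The map $h\mapsto h(0)\otimes h^{\otimes(r-1)}$ is $r$-Lipschitz on unit sequences, so $\|h_j\pm h_{j'}\|\ge\gamma/r$. Thus exactly one estimate is kept for each response that was found.
\end{proof}

\subsection{Recovering the Effects and the Hidden Network}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Assume the conclusion of Theorem~\ref{thm:responses}. Every observed shock has an estimate. The onset of observed shock $i$ has a single nonzero entry, which is in position $i$ and is at least $\gamma$. The onset of an active hidden shock has two entries of magnitude at least $1/\kappa$. So all labels are correct.

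If $\hat h$ has label $i$, then
\[
\Big\|\frac{\hat h}{\hat h(0)_i}-\frac{h_i}{h_i(0)_i}\Big\|\le\frac8{P\gamma^2}\le\frac\eps{\sqrt m}.
\]
Now use \eqref{eq:read} and sum the squares over $i$. Finally, $P^{O(1)}$ has the form claimed for $T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:network}]
Now every shock is active and has an estimate. Every hidden shock has $d_j=1$, because its series has an observed child. Form an operator $\hat{\mathcal O}$ whose first $m$ columns are $(\hat H_le_i)_{l\ge0}$, and whose other columns are the hidden estimates delayed by one step. Then
\[
\|\hat{\mathcal O}-\mathcal OS^{-1}\|\le\eta:=8\sqrt n/(P\gamma^2),
\]
where $S$ multiplies each hidden coordinate $j$ by $\pm c_j$ and then permutes the hidden coordinates. By \eqref{eq:decay}, $\|S\|,\|S^{-1}\|\le\kappa^2$.

Deleting the block of $\mathcal O$ at lag zero gives $\mathcal OA$, which is the shift identity of Ho and Kalman~\cite{HK66}. Let $y$ be a column of $\hat{\mathcal O}$ with this block deleted, and let $a$ be the corresponding column of $SAS^{-1}$. Then $\|a\|\le\kappa^5$ and $\|\hat{\mathcal O}a-y\|\le\eta(\kappa^5+1)$.

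Let $\hat a$ minimize $\|\hat{\mathcal O}\hat a-y\|$ among vectors with at most $\Delta$ nonzero hidden coordinates. This requires at most $n^\Delta$ least squares problems, and only one if $\Delta=n-m$. The vector $a$ is feasible, and $\hat a-a$ has at most $2\Delta$ nonzero hidden coordinates. Therefore
\[
(\kappa^{-3}-\eta)\|\hat a-a\|\le\|\hat{\mathcal O}(\hat a-a)\|\le2\eta(\kappa^5+1).
\]
By the choice of $P$, every column has error at most $\eps/\sqrt n$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:graph}]
Every column of $A^l$ has $\ell_1$ norm at most $\rho^l$. Hence $\|A^l\|\le\sqrt n\rho^l$. We may assume $\alpha\le1$, and then $\alpha\le c_j\le1/(1-\rho)$ for all $j$. The supports of the onsets are the singletons and the sets $S_j$, and their nonzero entries have magnitude at least $\alpha(1-\rho)$. By Claim~\ref{clm:supports}, the system is well-behaved with $\kappa=\poly(n)$ and the constant $\gamma=(\alpha(1-\rho))^r$. This proves (a).

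For (b), write $v=(v_o,v_h)$ for the observed and hidden parts of a vector, and suppose that $v_h$ has at most $2\Delta$ nonzero coordinates. Each series in the support of $v_h$ has an observed child that it shares with no other series in that support. So $\|Fv_h\|\ge\alpha\|v_h\|$. The first two blocks of $\mathcal Ov$ are $v_o$ and $Bv_o+Fv_h$, and $\|B\|\le\sqrt n$. It follows that $\|v\|\le(1+(1+\sqrt n)/\alpha)\|\mathcal Ov\|$, and Theorem~\ref{thm:network} applies.
\end{proof}

\subsection{Exact Identifiability}\label{sec:ident}

We use the following form of the uniqueness theorem for linear structures~\cite[Theorem 10.3.1]{KLR73}, and recall its standard proof.

\begin{fact}\label{fact:klr}
Suppose the finite sums $g+\sum_k\zeta_ka_k$ and $g'+\sum_k\zeta_k'a_k'$ have the same law. Here $a_k,a_k'$ are fixed nonzero vectors, $\zeta_k,\zeta_k'$ are random scalars, $g,g'$ are Gaussian vectors, and the terms of each sum are independent. If $\zeta_1'$ is non-Gaussian, then $a_1'$ is parallel to some $a_k$.
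\end{fact}
\begin{proof}
Suppose not. Collect the terms of the second sum that are parallel to $a_1'$ into $\zeta a_1'$, and let $\psi$ be the logarithm of the characteristic function of $\zeta$. For $y$ near zero, $\psi(\langle y,a_1'\rangle)$ equals a quadratic in $y$ plus finitely many terms $f(\langle y,b\rangle)$, with $b$ not parallel to $a_1'$.

Each such term is removed by a finite difference in a direction orthogonal to $b$ but not to $a_1'$. Three more differences remove the quadratic. So all differences of $\psi$ of some fixed order vanish near zero, and $\psi$ is a polynomial there. By Marcinkiewicz's theorem, $\zeta$ is Gaussian. By Cram\'er's theorem, so are its independent summands. This contradicts the assumption on $\zeta_1'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ident}]
\emph{Necessity.} Suppose a second hidden VAR, with matrix $A'$ and responses $h_j'$, has the same observed law. Identify sequences with power series in $z$, and filter $x$ by the scalar polynomial
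\[
\pi(z)=\det(I-zA)\det(I-zA').
\]
The filtered responses $\pi h_j$ and $\pi h_j'$ are polynomials with nonzero constant terms. Let $\ell$ exceed all their degrees.

On the window $|t|<\ell$, each system expresses the filtered process as a Gaussian vector plus finitely many restricted shifts of its active filtered responses, with independent coefficients. Fix $i\le m$. By Fact~\ref{fact:klr}, the copy of $\pi h_i'$ that starts at time $0$ is parallel to a restricted shift of $\pi h_j$, for some active $j$. That shift is nonzero at time $0$, so it lies entirely inside the window, and it must also start at time $0$. Thus $\pi h_i'$ is a multiple of $\pi h_j$, and $h_i'$ is a multiple of $h_j$. By \eqref{eq:read}, $B'e_i\in\mathcal B_i$.

\emph{Sufficiency.} For each $i$, choose an active shock that witnesses $B'e_i\in\mathcal B_i$. These shocks are distinct. Discard the shocks that never affect $x$. Delay every other shock $j$ by $d_j$ steps, and let it enter the system along $A^{d_j}e_j$. This does not change $x$. After rescaling the chosen shocks, we get
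\[
x_t=Cw_t,\qquad w_t=Aw_{t-1}+G\eta_t+G'\eta_t',\qquad CG=I,\quad CAG=B',
\]
where $\eta_t$ holds the chosen shocks and $\eta_t'$ holds the others.

Introduce the hidden series $y_t=(I-GC)w_t$ and $y_t'=\eta_{t+1}'$. Since $w_t=Gx_t+y_t$ and $(I-GC)G=0$,
\[
\begin{bmatrix}x_t\\ y_t\end{bmatrix}
=\begin{bmatrix}C\\ I-GC\end{bmatrix}\big(AGx_{t-1}+Ay_{t-1}+G'y_{t-1}'\big)+\begin{bmatrix}\eta_t\\0\end{bmatrix}.
\]
So $(x_t,y_t,y_t')$ is a VAR with independent shocks $(\eta_t,0,\eta_{t+1}')$ and direct effects $CAG=B'$. Because $GC+(I-GC)=I$, its transition matrix has the same nonzero eigenvalues as $A$. Its spectral radius is therefore less than $1$.
\end{proof}

\subsection{A Nearly Matching Lower Bound}

The idea is to imitate the shock of an observed series by a hidden shock whose onset is very faint. We correct the error with further hidden shocks, which need faint onsets of their own, and then repeat. In this section, $\|\cdot\|_1$ denotes the total variation norm of a signed measure.

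\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\tau=1/N$, $k=\lfloor\ln N/\ln\ln N\rfloor$ and $q=\lceil\ln^2N\rceil$. For large $N$,
\[
\tau q^2\le N^{-1/2},\qquad(q+1)!\ge N^k,\qquad(q+2)^k\le N^3 .
\]

\emph{One correction.} Give the polynomials of degree at most $q$ the supremum norm on $[-1,1]$. By Markov's inequality for derivatives, the functional $f\mapsto f(0)-f(\tau)$ has norm at most $\tau q^2$. The dual unit ball is the convex hull of the point evaluations and their negatives. By Carath\'eodory's theorem, there are $t_1,\dots,t_{q+2}\in[-1,1]$ and weights $\omega_i$ with $\sum_i|\omega_i|\le N^{-1/2}$ such that
\[
\sigma=\delta_0-\delta_\tau-\sum_i\omega_i\delta_{t_i}
\]
annihilates all these polynomials. In particular, $\sum_i\omega_i=0$. The standard Gaussian density $\phi$ satisfies $\|\phi^{(q+1)}\|_1\le\sqrt{(q+1)!}$. Taylor's theorem in $L^1$ gives
\begin{equation}\label{eq:smooth}
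\|\sigma*\phi\|_1\le3/\sqrt{(q+1)!}\le3N^{-k/2}.
\end{equation}

\emph{Repeated corrections.} A \emph{shape} is a finitely supported map $\Z\to\R^m$. For $b\in\{0,1\}$, let $f^b$ be the shape that equals $e_1$ at time $0$, equals $be_2$ at time $1$, and vanishes elsewhere. For each $b$, build a complete $(q+2)$-ary tree of depth $k$. Its root has shape $f^b$ and weight $1$.

Give every internal node $\nu$ of either tree its own pair of new observed series $i',i''\ge3$. If $\nu$ has depth $d$, let $g_\nu$ be the unit shape that equals $(e_{i'}+e_{i''})/\sqrt2$ at time $-d-1$ and vanishes elsewhere. If $\nu$ has shape $f_\nu$ and weight $W_\nu$, then its $i$-th child has shape $f_\nu+t_ig_\nu$ and weight $W_\nu\omega_i$. The absolute weights at depth $d$ of a tree sum to at most $N^{-d/2}$.

Summing over the internal nodes of tree $b$, define
\[
\mu^b=\delta_{f^b}-\sum_\nu W_\nu\,\delta_{f_\nu+\tau g_\nu}.
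\]
Let $\sigma_\nu$ be the image of $\sigma$ under $t\mapsto f_\nu+tg_\nu$. By telescoping,
\[
\mu^b=\sum_{\nu\text{ internal}}W_\nu\sigma_\nu+\sum_{\nu\text{ leaf}}W_\nu\delta_{f_\nu}.
\]
Hence $\mu^b$ has total mass zero. Let $\Gamma$ be the law of standard Gaussian white noise on the series $3,\dots,m$. It is a product of $\phi$ in the direction $g_\nu$ and a Gaussian in the orthogonal directions. So \eqref{eq:smooth} gives
\begin{equation}\label{eq:mu}
\|\mu^b*\Gamma\|_1\le2\cdot3N^{-k/2}+N^{-k/2}=7N^{-k/2}.
\end{equation}

\emph{The two systems.} A \emph{jump variable of rate $\lambda$} is a sum of $\mathrm{Poisson}(\lambda)$ independent uniform signs. All its even cumulants equal $\lambda$. System $b$ has $B=be_2e_1^\top$. Each observed shock is a jump variable of rate $1$, to which we add an independent standard Gaussian for the series $i\ge3$. The effect of the first shock on $x$ is the shape $f^b$.

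For every internal node $\nu$ of either tree, we add a hidden jump shock whose effect on $x$ is a shift of $f_\nu+\tau g_\nu$. In system $b$, its rate is $2-W_\nu$ if $\nu$ is in tree $b$, and $2$ otherwise. All these rates lie in $[1,3]$. To realize a shape $f$, shift it so that it starts at lag $1$, and feed the shock into a chain of $k+3$ hidden series. Each series after the first copies its predecessor, without noise. The column of $F$ for the $l$-th series in the chain is $f(l)-Bf(l-1)$.

Both systems have $n\le N^4$. The powers of $A$ have bounded entries and vanish after $k+5$ steps. The shapes have norm between $1$ and $\sqrt{k+2}$. The onset of shock $\nu$ is supported on its own pair of series, with entries at least $N^{-2}$. By Claim~\ref{clm:supports}, both systems are well-behaved with the stated parameters.

\emph{Distance between the trajectories.} In system $b$, the law of $(x_1,\dots,x_T)$ is $\Gamma*\mathrm{CP}(\Lambda^b)$. Here $\Gamma$ is restricted to the window, and $\mathrm{CP}(\Lambda)$ is the compound Poisson law with intensity $\Lambda$. All shapes are supported in $[-k,1]$, so only $T+k+1$ shifts matter.

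By construction, $\Lambda^0-\Lambda^1$ is the sum over these shifts of $\mu^0-\mu^1$, symmetrized and restricted to the window. In particular, the two intensities have the same mass. With $\Lambda_s=s\Lambda^0+(1-s)\Lambda^1$,
\[
\mathrm{CP}(\Lambda^0)-\mathrm{CP}(\Lambda^1)=\int_0^1\mathrm{CP}(\Lambda_s)*(\Lambda^0-\Lambda^1)\,ds .
\]
Restriction, symmetrization and convolution with a probability measure do not increase $\|\cdot\|_1$. By \eqref{eq:mu}, the two trajectories have total variation distance at most $7(T+k+1)N^{-k/2}$. A test with success probability $2/3$ needs this distance to be at least $1/3$. Hence $T\ge N^{k/2}/21-k-1$.
\end{proof}

\appendix
\section{Appendix}

\subsection{Jennrich's Algorithm with Small Weights}

Jennrich's algorithm~\cite{Har70} recovers the components of a tensor from the pencil spanned by two random slices. Its usual analysis assumes a lower bound on all the weights. The following variant scans the pencil and does not need that assumption.

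\begin{algorithm}[Scanning a Pencil]\label{alg:jennrich}\mbox{}
\begin{description}
\item[Input:] A tensor $\hat\cT\in\R^M\otimes\R^{M^{2r}}\otimes\R^{M^{2r}}$ and a parameter $P$.
\item[Operation:] Symmetrize $\hat\cT$ in its last two modes, and draw independent $g,g'\sim N(0,I_M)$. For every multiple $\theta\in[0,\pi]$ of $P^{-60}$, do the following.
\begin{enumerate}
\item Let $b=g\cos\theta+g'\sin\theta$ and $b'=-g\sin\theta+g'\cos\theta$. Form the slices $\hat R=\hat\cT(b,\cdot,\cdot)$ and $\hat R'=\hat\cT(b',\cdot,\cdot)$.
\item Let $\Pi$ project onto the eigenvectors of $\hat R$ whose eigenvalues have magnitude at most $P^{-30}$. Let $Z=\hat R'\Pi$.
\item If $\|Z\|\ge P^{-5}$, reshape the top left singular vector of $Z$ into an $M\times M^{2r-1}$ matrix, and record the top left singular vector $\hat v$ of that matrix.
\end{enumerate}
\item[Output:] The recorded vectors $\hat v$.
\end{description}
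\end{algorithm}

\begin{theorem}\label{thm:jennrich}
Let $P\ge\max\{100,N,M,r\}$, and let $\cT=\sum_{j\le N}\lambda_jv_j^{\otimes(4r+1)}$, where the $v_j\in\R^M$ are unit vectors and $|\lambda_j|\le P$. Suppose the matrix $U$ with columns $u_j=v_j^{\otimes2r}$ has least singular value at least $1/P$, and that $\|\hat\cT-\cT\|\le P^{-60}$. Then Algorithm~\ref{alg:jennrich} runs in time $P^{O(r)}$. With probability at least $1-1/P$, every output is within $1/P$ of some $\pm v_j$, and every $j$ with $|\lambda_j|\ge1/P$ has such an output.
\end{theorem}
\begin{proof}
Symmetrization does not increase the error. If $\varphi$ is the angle between $v_j$ and $v_k$, where $j\ne k$, then
\[
2P^{-2}\le\|u_j-u_k\|^2=2(1-\cos^{2r}\varphi)\le2r\sin^2\varphi .
\]
So $\sin\varphi\ge P^{-2}$. The determinant $\langle g,v_j\rangle\langle g',v_k\rangle-\langle g',v_j\rangle\langle g,v_k\rangle$ is $\sin\varphi$ times a variable with density $e^{-|x|}/2$. By Markov's inequality and a union bound, the following three events hold together with probability at least $1-1/P$:
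\begin{itemize}
\item $\|g\|^2+\|g'\|^2\le P^4$;
\item $\langle g,v_j\rangle^2+\langle g',v_j\rangle^2\ge P^{-4}$ for all $j$;
\item all the determinants above have magnitude at least $P^{-6}$.
\end{itemize}
These bounds are unchanged when $(g,g')$ is rotated to $(b,b')$. It follows that for each $\theta$, at most one $j$ has $|\langle b,v_j\rangle|<P^{-8}/2$. The exact slices $R,R'$ of $\cT$ are within $P^{-58}$ of $\hat R,\hat R'$.

\emph{Every output is close to a component.} Fix $\theta$, and let $j$ minimize $|\langle b,v_j\rangle|$. For a unit vector $y$ in the range of $\Pi$,
\[
Ry=\sum_k\lambda_k\langle b,v_k\rangle\langle u_k,y\rangle\,u_k
\]
has norm at most $2P^{-30}$. Its vector of coefficients therefore has norm at most $2P^{-29}$. Passing from $Ry$ to $R'y$ multiplies each coefficient with $k\ne j$ by a factor of magnitude at most $2P^{10}$. Since $\|U\|\le P$, we get
\[
\|(I-u_ju_j^\top)Z\|\le4P^{-18}+P^{-58}\le5P^{-18}.
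\]
Suppose $\|Z\|\ge P^{-5}$. Then the top left singular vector of $Z$ is within $5P^{-13}$ of the line through $u_j$. After reshaping, it is a matrix $V$ with $\|V\|\ge1/2$ and $\|(I-v_jv_j^\top)V\|\le5P^{-13}$. So $\hat v$ is within $10P^{-13}$ of the line through $v_j$, and hence within $1/P$ of $\pm v_j$.

\emph{Every heavy component is found.} Suppose $|\lambda_j|\ge1/P$. As a function of $\theta$, the inner product $\langle b,v_j\rangle$ is $P^2$-Lipschitz and has a zero in $[0,\pi]$. So at some grid point, $|\langle b,v_j\rangle|\le P^{-58}$ and $|\langle b',v_j\rangle|\ge P^{-2}/2$. At this point, $j$ is the minimizer from the previous paragraph.

Choose $y$ with $\|y\|\le P$, $\langle u_j,y\rangle=1$, and $\langle u_k,y\rangle=0$ for $k\ne j$. Then $\|\hat Ry\|\le2P^{-57}$, and hence $\|(I-\Pi)y\|\le2P^{-27}$. Since $\|\hat R'\|\le2P^4$,
\[
\|Zy\|\ge|\lambda_j\langle b',v_j\rangle|-P^{-57}-4P^{-23}\ge P^{-4}.
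\]
Thus $\|Z\|\ge P^{-5}$, and an estimate of $\pm v_j$ is recorded.
\end{proof}

\end{document}
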